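# Forecasting Distributions from Unpaired Snapshots: An Arcsine Law for the Koopman–Wasserstein Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the future law of an unknown reversible diffusion can be predicted from its distributional time series alone. The data are $n$ unpaired observations in a time window $[0,T]$, the state space is the $d$-dimensional torus, and the coefficients have smoothness $\beta$. At every time $t>T$, the minimax squared 2-Wasserstein error is $n^{-\min\{\gamma,(2\beta+2)/(2\beta+d)\}+o(1)}$. The exponent $\gamma$ equals $1$ when $d=1$ and $\frac2\pi\arcsin(T/t)$ when $d\ge3$. When $d=2$, it takes an explicit intermediate value that depends on the constant in Weyl's law. In particular, for $d\ge3$ no method recovers the stationary density from transient snapshots at a uniform polynomial rate. The lower bounds rest on a spectral construction. In dimension two, it shows that an arbitrarily small drift can give almost all Koopman eigenfunctions below a cutoff the same Cauchy data, to any fixed order, at one point.

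## 1. Introduction

Repeated cross-sectional surveys and destructive measurements of cells record a population at successive times without following any individual. The result is a time series of distributions, and a basic task is to continue it beyond the last observation. Wasserstein autoregression does so in a tangent space (Zhang et al., 2022; Chen et al., 2023). Dynamic Probability Density Decomposition (DPDD) instead propagates the Koopman modes of an underlying diffusion (Zhao and Jiang, 2023).

Wang and Araki (2025) study DPDD under Wasserstein loss, with emphasis on multivariate data and long horizons. They state a squared error of order $M^{-1/2}$, where $M$ is the length of a stationary trajectory supplied in addition to the distributions. They give no lower bound. This leaves open what the distributions themselves reveal about their future, and how the answer depends on the horizon and the dimension.

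Much of the theory for snapshot data concerns recovery of the dynamics. Recovery can fail (Weinreb et al., 2018). It is possible for gradient drifts with constant scalar diffusivity (Lavenant et al., 2024; Guan et al., 2025) and for generic initial laws (Yu and Li, 2026). Forecasting is a different problem: by analyticity in time, the exact past marginals determine the future ones even when they do not determine the dynamics. Berlinghieri et al. (2025) propose a forecasting method for snapshots. Kim (2026) obtains minimax forecast rates for particles with zero or bounded acceleration.

We find the exact minimax exponent for reversible diffusions with unknown drift, diffusivity and initial law. If $\kappa$ is the lower bound on the diffusivity, the effect of the horizon is given by

$$
\gamma(t)=
\begin{cases}
1,& d=1,\\[4pt]
\dfrac2\pi\arcsin\dfrac{\tanh(\kappa T/2\pi)}{\tanh(\kappa t/2\pi)},& d=2,\\[10pt]
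\dfrac2\pi\arcsin\dfrac Tt,& d\ge3.
\end{cases}
\tag{1}
$$

The closest mathematical antecedent is Brown and Grabovsky (2024), who found the exponent $\frac2\pi\arcsin(T/t)$ for extrapolating a scalar completely monotone function. The use of harmonic measure in such problems is classical (Trefethen, 2020).

The scalar theory does not give a lower bound for diffusions. Here the whole density is observed, and it solves a local equation with discrete spectrum. Formula (1) shows that this structure does improve the exponent when $d\le2$. Our main work is to construct, for every $d\ge2$, two diffusions that nearly agree everywhere in space throughout $[0,T]$ and then separate as fast as (1) allows.

Section 2 gives the background, and Section 3 states the results. Section 4 describes their practical implications, and Section 5 discusses their scope. Complete proofs are in the appendices.

## 2. Preliminaries

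### 2.1 The 2-Wasserstein Space

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with uniform probability measure $dx$. Write $w[\xi]$ for Fourier coefficients and set

$$\|w\|_{-u}^2=\sum_{\xi\ne0}|\xi|^{-2u}|w[\xi]|^2 .$$

For probability densities lying between two fixed positive constants, Peyre (2018) gives

$$W_2(p,p')\asymp\|p-p'\|_{-1}.\tag{2}$$

We also use $|\int\psi\,(p-p')|\le \operatorname{Lip}(\psi)\,W_2(p,p')$.

### 2.2 Stochastic Dynamics and the Koopman Semigroup

A model is a triple $\theta=(a,p_\infty,p_0)$ consisting of a symmetric diffusivity matrix, a stationary density and an initial density. Its Koopman generator is

$$\mathcal Lf=p_\infty^{-1}\nabla\cdot(p_\infty a\nabla f).$$

Fix an integer $\beta\ge1$ and constants $0<\kappa<B$. The class $\Theta$ consists of the models with

$$a\succeq\kappa I,\qquad \|a\|_{C^\beta},\ \|\log p_\infty\|_{C^\beta},\ \|\log p_0\|_{C^\beta}\le B.\tag{3}$$

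Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\mathcal L$, with eigenfunctions $\varphi_j$ orthonormal in $L^2(p_\infty)$. The density at time $s$ is

$$p_s=p_\infty q_s,\qquad q_s=1+\sum_{j\ge1}c_je^{-\lambda_js}\varphi_j,\qquad c_j=\int p_0\varphi_j.\tag{4}$$

### 2.3 Harmonic Measure and Spectral Density

For $0<T<t\le\infty$ and $0<\rho<\infty$, put

$$\Gamma_\rho(T,t)=\frac2\pi\arcsin\frac{\tanh(T/2\rho)}{\tanh(t/2\rho)},\qquad \Gamma_\infty(T,t)=\frac2\pi\arcsin\frac Tt .$$

The map $z\mapsto\sqrt{z^2-T^2}$ shows that $\Gamma_\infty(T,t)$ is the harmonic measure at $t$ of the slit $(0,T]$ in the right half-plane. The map $z\mapsto(1-z)/(1+z)$ then shows that $\Gamma_\rho(T,t)$ is the harmonic measure at $e^{-t/\rho}$ of the slit $[e^{-T/\rho},1)$ in the unit disc. The three cases of (1) correspond to $\rho\to0$, $\rho=\pi/\kappa$ and $\rho\to\infty$.

Consider an array of positive numbers $\lambda_1,\dots,\lambda_N$, given for each large $N$, and set $\lambda_0=0$. The array has *density* $\rho$ if

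$$\max_{j\le N}|\rho\lambda_j-j|=o(N),\qquad \sum_{j=1}^N|\log(\rho\lambda_j/j)|=o(N).\tag{5}$$

It is *separated* if its entries are distinct and, with $x_{ik}=\rho|\lambda_i-\lambda_k|/N$,

$$\lim_{\eta\to0}\limsup_{N\to\infty}\max_{0\le k\le N}\frac1N\sum_{i\ne k:\,x_{ik}<\eta}\log\frac1{x_{ik}}=0.\tag{6}$$

The array $\lambda_j=j/\rho$ has both properties.

## 3. Model

### 3.1 Snapshots and Forecast Risk

At each time $t_i=iT/K$, $1\le i\le K$, we observe $n_0\ge1$ draws from $p_{t_i}$. All $n=Kn_0$ draws are independent. For $t\in(T,\infty]$, the minimax risk is

$$\mathcal R_n(t)=\inf_{\widehat p}\sup_{\theta\in\Theta}\mathbb E_\theta W_2^2(\widehat p,p_t).$$

The case $t=\infty$ is the estimation of the stationary density.

### 3.2 Minimum-Distance Estimator

Suppose that $K/\log n\to\infty$. Fix $\delta\in(0,T)$ and set

$$K'=\min\{K,\lceil\log^2n\rceil\},\qquad b=\lfloor K/K'\rfloor,\qquad J=\Big\lceil\frac{\log n}{\sqrt{\log(K'/\log n)}}\Big\rceil .$$

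*Step 1.* For $s\in[\delta,T]$, take the last $bJ$ observation times not exceeding $s$. Split them into $b$ arithmetic progressions of step $bT/K$.

*Step 2.* For $|\xi|\le n$, interpolate the empirical Fourier coefficients along each progression by a polynomial of degree $J-1$. Let $\widetilde p_s[\xi]$ be the average of the $b$ values at $s$. For $|\xi|>n$, set $\widetilde p_s[\xi]=0$.

*Step 3.* Choose $\widehat\theta\in\Theta$ to minimize $\mathcal D(p^\theta-\widetilde p)$ to within $1/n$, where

$$\mathcal D(w)^2=\int_\delta^T\|w_s\|_{-d/2}^2\,ds .$$

Searching a countable $\mathcal D$-dense subset makes this choice measurable.

*Step 4.* Forecast with the modal expansion (4) of $\widehat\theta$.

### 3.3 Spectral Alignment

For $m\ge1$, define the Cauchy data of order $m$ at the origin by

$$\mathcal Jf=(\partial^\alpha f(0))_{|\alpha|\le m,\ \alpha_d\le1}.$$

We write $x_1$ for the first local coordinate near the origin.

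**Theorem 1 (Spectral Alignment).** *Let $d\in\{2,3\}$ and $m\ge1$. The following holds with $\rho_0=\pi$ if $d=2$, and with arbitrarily large values of $\rho_0$ if $d=3$. For every large $N$ there are a smooth positive density $p_\infty$ and real functions $\phi_1,\dots,\phi_N$ satisfying*

$$\Delta\phi_j+\nabla\log p_\infty\cdot\nabla\phi_j=-\lambda_j\phi_j ,$$

*such that:*

1. *for each fixed $k$, $\|p_\infty-1\|_{C^k}\to0$ and $\max_j\|\phi_j\|_{C^k}\le N^{C_k}$;*
2. *$\mathcal J\phi_j=\mathcal Jx_1$ for every $j$;*
3. *the array $(\lambda_j)$ has density $\rho_0$ and is separated.*

When $d=2$, the constant $\pi$ is the full Weyl density, so almost all of the low spectrum is aligned. The proof is in Appendix C. It uses a rapidly oscillating potential whose second-order effect on the Laplace eigenspaces can be prescribed freely. Brouwer's theorem then makes the alignment exact.

### 3.4 Wasserstein Error Bound

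Define the modulus of continuity of the future given the past by

$$\Omega_t(\varepsilon)=\sup\Big\{W_2(p_t,p'_t):\ \theta,\theta'\in\Theta,\ \sup_{0\le s\le T}W_2(p_s,p'_s)\le\varepsilon\Big\}.$$

**Theorem 2 (Sharp Stability).** *For every $d\ge1$ and $t\in(T,\infty]$,*

$$\Omega_t(\varepsilon)=\varepsilon^{\gamma(t)+o(1)}\qquad\text{as }\varepsilon\to0.$$

For the lower bound, Theorem 1 supplies a density that is almost frozen on a small ball during $[0,T]$ and moves there afterwards. A slight twist of this ball is nearly invisible in the data but changes the future law. The proof is in Appendix D.

### 3.5 Main Theorem

**Theorem 3 (Minimax Forecast Rate).** *Let $d\ge1$, $t\in(T,\infty]$ and $K/\log n\to\infty$. Then*

$$\mathcal R_n(t)=n^{-\gamma_*(t)+o(1)},\qquad \gamma_*(t)=\min\Big\{\gamma(t),\frac{2\beta+2}{2\beta+d}\Big\}.$$

*For each $g<\gamma_*(t)$, the estimator of Section 3.2 with sufficiently small $\delta$ has risk $O(n^{-g})$, uniformly over $\Theta$. The lower bound holds for every placement of the $n$ observation times in $[0,T]$.*

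The second entry of the minimum is the exponent for estimating one smooth density when $d\ge2$ (Niles-Weed and Berthet, 2022). The first entry is the cost of forecasting. For $d\ge2$, that cost remains even if the initial law and all Koopman eigenvalues are revealed, because the two models in our lower bound share them.

## 4. Practical Implications

The table lists $\gamma(t)$ to two decimal places.

| $t/T$ | $1.1$ | $\sqrt2$ | $2$ | $10$ | $\infty$ |
|---|---|---|---|---|---|
| $d=1$ | 1 | 1 | 1 | 1 | 1 |
| $d=2$, $\kappa T=2\pi$ | 0.80 | 0.66 | 0.58 | 0.55 | 0.55 |
| $d\ge3$ | 0.73 | 0.50 | 0.33 | 0.06 | 0 |

Univariate series can be forecast at an almost parametric rate at every horizon. This does not carry over to multivariate data. For $d\ge3$ and $t>\sqrt2\,T$, no method based on snapshots achieves squared error $O(n^{-1/2})$ over $\Theta$, however large $\beta$ is. The trajectory used by DPDD therefore cannot be replaced by the same number of unpaired observations while keeping that rate.

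The last column concerns the stationary density, which DPDD estimates in its first step. For $d\ge3$, this step has no uniform polynomial rate from transient snapshots, although all models in $\Theta$ mix at a uniform exponential rate.

## 5. Discussion

The forecast exponent is governed by the number of Koopman eigenvalues per unit length. This density is zero for $d=1$, finite for $d=2$ and infinite for $d\ge3$. Theorem 1 shows that, in the worst case, observing the whole spatial profile gives no further improvement in the exponent.

The rates are determined up to factors $n^{o(1)}$ and are worst-case rates, so particular models may be easier. The upper bounds use reversibility and a compact state space, while the lower bounds apply to every class containing $\Theta$. We make no claim about the computational cost of Step 3.

## Appendix A. Notation and Standing Assumptions

Condition (3) is the only assumption on the models. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$, taken entrywise for matrices.

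Constants $c,C,C_k$ may depend on fixed parameters, including $d,\beta,\kappa,B,T,t,\delta,m$ and $\rho_0$. They do not depend on $\theta,n,N,\Lambda$ or $\varepsilon$. For an exponential sum $f=\sum_jc_je^{-\lambda_js}$ with $\lambda_0=0$, we set $f(\infty)=c_0$.

We use the two-constants theorem (Ransford, 1995) in the following form. If a holomorphic function is bounded by $1$ on a domain and by $\varepsilon$ on a slit, then at any point it is bounded by $\varepsilon^\omega$, where $\omega$ is the harmonic measure of the slit at that point.

## Appendix B. Auxiliary Lemmas

**Lemma 1 (Uniform Bounds).** *The following hold uniformly over $\Theta$.*

1. *$c\le p_s\le C$ for $0\le s\le\infty$.*
2. *$z\mapsto p_z$ is holomorphic on $\operatorname{Re}z>0$, with $\|p_z\|_{H^\beta}\le C$.*
3. *$\lambda_j\asymp j^{2/d}$, and $\|w\|_{-1}^2\asymp\sum_{j\ge1}\lambda_j^{-1}(\int w\varphi_j)^2$ whenever $\int w=0$.*
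4. *If $d\le2$, then $\#\{j:\lambda_j\le x\}=\rho_ax+o(x)$. Here $\rho_a=0$ for $d=1$, and $\rho_a=\pi\int(\det a)^{-1/2}\le\pi/\kappa$ for $d=2$.*

*Proof.* Part 1 is the maximum principle for $q_s$.

Elliptic regularity gives $\|f\|_{H^\beta}\asymp\|(1-\mathcal L)^{\beta/2}f\|_{L^2(p_\infty)}$. The operator $e^{z\mathcal L}$ contracts the latter norm, which proves Part 2.

The Dirichlet form is comparable to $\int|\nabla f|^2$. Part 3 follows from the min–max principle and by taking dual norms.

For smooth coefficients, Part 4 is Weyl's law. The pairs $(a,p_\infty)$ allowed by (3) form a precompact set in $C^0$. Hence, for each $\eta>0$, finitely many smooth pairs approximate all the Rayleigh quotients, and the constants $\rho_a$, within factors $1\pm\eta$. The min–max principle gives the uniform statement. ∎

The next lemma changes the exponents of a sum by convolving with exponential kernels. Such convolutions are a classical device in Müntz approximation (Borwein and Erdélyi, 1995).

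**Lemma 2 (Change of Spectrum).** *Let $(\lambda_j)$ and $(\lambda'_j)$ have density $\rho$, and let $(\lambda'_j)$ be separated. To each $f=\sum_{j=0}^Nc_je^{-\lambda_js}$ there corresponds $\widetilde f=\sum_{j=0}^N\widetilde c_je^{-\lambda'_js}$, real if $f$ is real, with*

$$\sum|\widetilde c_j|\le e^{o(N)}\sum|c_j|,\qquad |\widetilde c_0|=e^{o(N)}|c_0|,\qquad \sup_{[0,u]}|\widetilde f|=e^{o(N)}\sup_{[0,u]}|f|$$

*for all $0<u\le\infty$. The bounds on the $o(N)$ terms depend only on $\rho$ and the rates in (5) and (6).*

*Proof.* Define $\widetilde f$ by multiplying the Laplace transform of $f$ by $\prod_{j=1}^N(\zeta+\lambda_j)/(\zeta+\lambda'_j)$. The $j$th factor is the transform of the measure $\delta_0+(\lambda_j-\lambda'_j)e^{-\lambda'_js}ds$ on $[0,\infty)$. Its total variation is

$$1+|\lambda_j/\lambda'_j-1|\le\exp|\log(\lambda_j/\lambda'_j)|.$$

By (5), the map $f\mapsto\widetilde f$ and its inverse are therefore convolutions with measures on $[0,\infty)$ of total variation $e^{o(N)}$. This proves the third claim.

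Taking residues gives

$$\widetilde c_k=\sum_jc_j\frac{\prod_{i\ne j}(\lambda_i-\lambda'_k)}{\prod_{i\ne k}(\lambda'_i-\lambda'_k)}.$$

In particular, $\widetilde c_0=c_0\prod_{i\ge1}\lambda_i/\lambda'_i$, which proves the second claim.

Put $y_{ik}=\rho|\lambda_i-\lambda'_k|/N$ and $x_{ik}=\rho|\lambda'_i-\lambda'_k|/N$. These are bounded and differ by $o(1)$ uniformly. For fixed $\eta\in(0,1)$, the function $\log\max(\cdot,\eta)$ is Lipschitz. Hence

$$\sum_{i\ne j}\log y_{ik}\le\sum_{i\ne k}\log\max(x_{ik},\eta)+o(N)\le\sum_{i\ne k}\log x_{ik}+\sum_{i\ne k:\,x_{ik}<\eta}\log\frac1{x_{ik}}+o(N).$$

By (6), each ratio of products has modulus at most $e^{o(N)}$. This proves the first claim. ∎

**Lemma 3 (Extrapolation).** *Let $0<g<\Gamma_\rho(T-\delta,t-\delta)$. Then $|f(t)|\le C\|f\|_{L^2(\delta,T)}^g$ in each of the following cases.*

*(a) $\rho=\infty$, and $f$ is holomorphic and bounded by $1$ on the right half-plane.*

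*(b) $\rho<\infty$, and $f=\sum_{j\ge0}c_je^{-\lambda_js}$ with $\sum|c_j|\le1$, $0=\lambda_0<\lambda_1\le\cdots$ and $\rho\lambda_j/j\to1$.*

*In (b), $C$ is uniform over families in which this convergence is uniform and $\lambda_1$ is bounded away from zero.*

*Proof.* Every derivative of $f$ is uniformly bounded on $[\delta,T]$. On that interval, interpolation gives $\|f\|_\infty\le C_\eta\|f\|_2^{1-\eta}$ for each $\eta\in(0,1)$. It therefore suffices to show that $\sup_{[\delta,T]}|f|\le e^{-L}$ implies

$$|f(t)|\le\exp\{-\Gamma_\rho(T-\delta,t-\delta)L+o(L)\}\qquad(L\to\infty).\tag{7}$$

In case (a), this is the two-constants theorem for $f(\cdot+\delta)$.

In case (b), truncate $f(\cdot+\delta)$ at $N=\lceil3\rho L/\delta\rceil$. The error on $[0,\infty]$ is at most $e^{-L}$. Apply Lemma 2 with $\lambda'_j=j/\rho$. The result is $P(e^{-s/\rho})$ for a polynomial $P$, which is bounded by $e^{o(L)}$ on the disc and by $e^{-L+o(L)}$ on $[e^{-(T-\delta)/\rho},1]$.

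Since $\Gamma_\rho$ decreases in its second argument, the two-constants theorem bounds $\sup_{0\le s\le t-\delta}|P(e^{-s/\rho})|$ by the right side of (7). Lemma 2 transfers this bound back to $f$. ∎

**Lemma 4 (Extremal Sums).** *Let $(\lambda_j)$ be separated with density $\rho$. Let $\Gamma_\rho(T,t)<g<1$ and $m\ge1$. There is $\eta>0$ with the following property. For all small $\varepsilon$ there are $N\asymp\log(1/\varepsilon)$ and a real sum $f=\sum_{j=0}^Nc_je^{-\lambda_js}$ such that*

$$\sum|c_j|\le\varepsilon^\eta,\qquad \max_{0\le l\le m+1}\sup_{[0,T]}|f^{(l)}|\le\varepsilon,\qquad |f(t)|\ge\varepsilon^g.$$

*Proof.* Choose $\tau>0$ and $g_1$ with $\Gamma_\rho(T+2\tau,t+2\tau)<g_1<g$. Put

$$I=[e^{-(T+2\tau)/\rho},e^{-\tau/\rho}],\qquad z_*=e^{-(t+2\tau)/\rho}.$$

The harmonic measure of $I$ in the disc is the Green potential $\int\log|(1-xz)/(z-x)|\,d\mu(x)$ of a finite positive measure $\mu$ on $I$ (Saff and Totik, 1997, Section II.5). It equals $1$ on $I$. By monotonicity in the slit, it is less than $g_1$ at $z_*$.

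Approximate $\mu$ weakly by measures $l^{-1}\sum_i\delta_{x_i}$ on $I$. The potentials converge at $z_*$. By lower semicontinuity of the kernel, their minima on $I$ have lower limit at least $1$. We thus obtain $A>0$ and a real finite Blaschke product $\mathcal B$, with zeros in $I$, such that

$$\max_I|\mathcal B|\le e^{-A},\qquad |\mathcal B(z_*)|\ge e^{-g_1A}.$$

Set $h(s)=\mathcal B(e^{-(s+\tau)/\rho})$. Then $|h|\le e^{-A}$ on $[0,T+\tau]$. Beyond $T+\tau$, the modulus of each Blaschke factor increases strictly with $s$. For finite $t$, it follows that

$$\max_{[0,t]}|h|<|h(t+\tau)|.\tag{8}$$

Let $k=\lceil A^{-1}\log(1/\varepsilon)\rceil$. The Taylor coefficients of $\mathcal B^k$ have modulus at most one. We can therefore truncate the expansion of $h^k$ in powers of $e^{-s/\rho}$ at some $N\asymp k$, with error at most $e^{-Ak}$ on $[0,\infty]$. The absolute values of the coefficients have bounded sum. Lemma 2 converts this truncation into a sum $\widetilde f$ with exponents $\lambda_j$ and

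$$\sum|\widetilde c_j|\le e^{o(k)},\qquad \sup_{[0,T+\tau]}|\widetilde f|\le e^{-Ak+o(k)}.$$

Each fixed derivative of $\widetilde f$ is bounded by $e^{o(k)}$. By interpolation, the second estimate therefore also holds for each fixed derivative.

For finite $t$, Lemma 2 and (8) show that the maximum of $|\widetilde f|$ on $[0,t+\tau]$ is attained at a point $t+s_*$ with $0\le s_*\le\tau$. This maximum is at least $e^{-g_1Ak-o(k)}$. For $t=\infty$, the same lower bound holds for $|\widetilde c_0|$, and we take $s_*=0$.

The function $f=e^{-\eta'k}\widetilde f(\cdot+s_*)$ has the required properties for any fixed $0<\eta'<(g-g_1)A$. ∎

**Lemma 5 (Estimation Inside the Window).** *If $K/\log n\to\infty$, then $\sup_\Theta\mathbb E\,\mathcal D(\widetilde p-p)^2\le n^{-1+o(1)}$.*

*Proof.* The definitions give $J=o(\log n)$ and $J\log(K'/J)/\log n\to\infty$. Each progression has step at most $T/K'$, so for large $n$ its nodes exceed $\delta/2$.

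By Lemma 1, $p_z[\xi]$ is bounded on the right half-plane. Cauchy's estimate and the interpolation remainder bound the bias of $\widetilde p_s[\xi]$, for $|\xi|\le n$, by

$$C\big(2JT/(\delta K')\big)^J\le n^{-1}.$$

The point $s$ lies within one step of the last node of each progression. The Lagrange weight of the $i$th node from the end therefore has modulus at most $\binom Ji$. Hence the variance is at most $4^J/(bn_0)\le2K'4^J/n=n^{-1+o(1)}$.

Finally, $\sum_{0<|\xi|\le n}|\xi|^{-d}=O(\log n)$, and the omitted frequencies contribute $O(n^{-d})$. ∎

## Appendix C. Spectral Alignment Theorem

Throughout this appendix, $d\in\{2,3\}$ and $\Lambda$ is a large integer. Let $Z=\{k\in\mathbb Z^d:|k|^2\le\Lambda\}$, and let $E_\nu$ be the real eigenspace of $-\Delta$ with eigenvalue $\nu$.

Three ingredients have precedents. Positive cubature on a fine net follows the approach of Mhaskar et al. (2001). Local flexibility of toral eigenfunctions is studied by Enciso et al. (2021). Turning an approximate spectral prescription into an exact one by a topological argument goes back to Colin de Verdière (1987).

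**Lemma 6 (Cubature).** *There is a set $\mathcal Q\subset\Lambda\mathbb Z^d$ with $\mathcal Q\cap(-\mathcal Q)=\emptyset$ and $\Lambda^{10}\le|Q|\le\Lambda^{20}$ for all $Q\in\mathcal Q$, together with:*

- *probability weights $w_Q$ and numbers $\zeta_\nu\in[0,2]$;*
- *linear functionals $b_Q$ on the even functions $F:Z\to\mathbb C$, which commute with conjugation and satisfy $|b_Q(F)|\le\Lambda^{C\sqrt\Lambda}\|F\|_\infty$.*

*With $h_Q(k)=\big(1-(2Q\cdot k/|Q|^2)^2\big)^{-1}$, they satisfy, for every $k\in Z$,*

$$\Big|\sum_Qw_Qh_Q(k)-\zeta_{|k|^2}\Big|\le e^{-\Lambda},\qquad \Big|\sum_Qw_Qb_Q(F)h_Q(k)-F(k)\Big|\le e^{-\Lambda}\|F\|_\infty.$$

*Proof.* Put $A=\Lambda^{10}$ and $y_Q=AQ/|Q|^2$. The inversion $x\mapsto Ax/|x|^2$ is $A^{-1}$-Lipschitz on the shell $A\le|x|\le A^2$ and maps it onto $A^{-1}\le|y|\le1$. As $Q$ runs over the points of $\Lambda\mathbb Z^d$ in the shell, the $y_Q$ therefore form a $C\Lambda^{-9}$-net of the unit ball. Write $\langle p\rangle$ for the average of $p$ over the ball.

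We use Kellogg's (1928) inequality $|\nabla p|\le(\deg p)^2\|p\|_\infty$ on the unit ball. We claim that there are probability weights with

$$\sum_Qw_Qp(y_Q)=\langle p\rangle\qquad\text{whenever }\deg p\le2\Lambda.\tag{9}$$

Otherwise, separation of convex sets gives such a real polynomial with $\langle p\rangle=0$, $\|p\|_\infty=1$ and $p(y_Q)>0$ for all $Q$. Kellogg's inequality gives $p\ge-C\Lambda^{-7}$. Hence $\max p=1$, and $p\ge1/2$ on a set of volume at least $c\Lambda^{-6}$. This contradicts $\langle p\rangle=0$. The same volume estimate gives $\|p\|_\infty\le C\Lambda^3\langle|p|^2\rangle^{1/2}$ for all polynomials of degree at most $2\Lambda$.

Let $T_k(y)$ be the Taylor polynomial of degree $\Lambda$ of $(1-(2k\cdot y/A)^2)^{-1}$. Then $|T_k(y_Q)-h_Q(k)|\le\Lambda^{-\Lambda}$. The average $\langle T_k\rangle$ depends only on $|k|^2$. Calling it $\zeta_{|k|^2}$ proves the first estimate.

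Extend $F$ by zero to the integer points of $[-\sqrt\Lambda,\sqrt\Lambda]^d$. Tensor-product Lagrange interpolation represents it by an even polynomial $\sum F_\alpha k^\alpha$ of degree at most $2d\sqrt\Lambda$, with $\sum|F_\alpha|\le\Lambda^{C\sqrt\Lambda}\|F\|_\infty$. On polynomials of degree at most $\Lambda$, define

$$\ell_F(p)=\sum_\alpha F_\alpha\frac{(A/2)^{|\alpha|}}{|\alpha|!}\,\partial^\alpha p(0).$$

Then $\ell_F(T_k)=F(k)$. Iterating Kellogg's inequality gives $|\ell_F(p)|\le\Lambda^{C\sqrt\Lambda}\|F\|_\infty\|p\|_\infty$.

Let $P_F$ be the polynomial of degree at most $\Lambda$ with $\ell_F(p)=\langle P_Fp\rangle$. It is even, and the norm comparison above gives $\|P_F\|_\infty\le\Lambda^{C\sqrt\Lambda}\|F\|_\infty$. Set $b_Q(F)=P_F(y_Q)$. Applying (9) to $P_FT_k$ proves the second estimate.

Both $h_Q$ and $b_Q$ are even in $Q$. We may therefore keep one point from each pair $\pm Q$ and add the two weights. ∎

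Put $\sigma=e^{-\Lambda^{2/3}}$. Let $\mathcal X$ be the compact convex set of families $X=(X_\nu)_{\nu\le\Lambda}$, where $X_\nu$ is a symmetric operator on $E_\nu$ of norm at most $2$.

**Lemma 7 (Prescribed Splitting).** *There is a continuous family of real trigonometric polynomials $V=V_X$, $X\in\mathcal X$, with the following property. For each $\nu\le\Lambda$ there is an isometry $U_\nu$ from $E_\nu$ onto the spectral subspace of $H=-\Delta+V$ for $(\nu-\frac12,\nu+\frac12)$, such that*

$$\|U_\nu u-u\|_{C^k}\le\sigma\Lambda^{C_k}\|u\|_2,\tag{10}$$

$$U_\nu^*HU_\nu=\nu-\sigma^4\zeta_\nu-\sigma^5\big(X_\nu+\mathcal E_\nu(X)\big),\qquad\|\mathcal E_\nu(X)\|\le1.\tag{11}$$

*The maps $U_\nu:E_\nu\to C^k$ and $\mathcal E_\nu$ depend continuously on $X$.*

*Proof.* **Step 1 (the potential).** For $|k|^2=|k'|^2=\nu$, let $X(k,k')$ be the matrix entry of $X_\nu$ in the Fourier basis. Since $X_\nu$ is real and symmetric,

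$$X(-k,-k')=\overline{X(k,k')},\qquad X(-k',-k)=X(k,k').$$

For $\xi\in\mathbb Z^d$ with $|\xi|\le2\sqrt\Lambda$, put $S_\xi=\{k\in Z:|k-\xi|=|k|\}$. Define $F_\xi(\pm k)=\frac12X(k,k-\xi)$ for $k\in S_\xi$, and $F_\xi=0$ elsewhere. This is consistent, because $S_\xi\cap(-S_\xi)=\emptyset$ for $\xi\ne0$ and $X(k,k)$ is even in $k$.

We have $F_{-\xi}=\overline{F_\xi}$. If $|k|=|k'|$, then both $k$ and $-k'$ lie in $S_{k-k'}$, so

$$F_{k-k'}(k)+F_{k-k'}(k')=X(k,k').\tag{12}$$

Define the real functions

$$v_Q=\sum_\xi b_Q(F_\xi)e^{i\xi\cdot x},\qquad V=\sigma^2\sum_{Q\in\mathcal Q}\sqrt{2w_Q}\,|Q|\,(1+\sigma v_Q)\cos(Q\cdot x).$$

Since $\sigma\Lambda^{C\sqrt\Lambda}\to0$, we have $\|V\|_{C^k}\le\sigma^2\Lambda^{C_k}$.

**Step 2 (the second-order term).** Let $\Pi$ be the projection onto $E_\nu$, and let $G=(-\Delta-\nu)^{-1}$ on $E_\nu^\perp$. For $u\in E_\nu$, the Fourier support of $Vu$ lies in the balls of radius $3\sqrt\Lambda$ about the points $\pm Q$. These balls are disjoint from each other and from $Z$. Thus $\Pi V\Pi=0$ and

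$$\Pi VGV\Pi=\sigma^4\sum_Qw_Q\,\Pi(1+\sigma v_Q)G_Q(1+\sigma v_Q)\Pi,$$

where $G_Q$ is the Fourier multiplier

$$\frac{|Q|^2}2\sum_\pm\frac1{|k\pm Q|^2-\nu},\qquad |k|\le3\sqrt\Lambda .$$

This multiplier is bounded by $2$, and it equals $h_Q(k)$ when $|k|^2=\nu$.

Expand the sum in powers of $\sigma$. By Lemma 6, the constant term is $\zeta_\nu+O(e^{-\Lambda})$. The $(k,k')$ entry of the linear term is

$$\sum_Qw_Qb_Q(F_{k-k'})\big(h_Q(k)+h_Q(k')\big)=X(k,k')+O(e^{-\Lambda}),$$

by Lemma 6 and (12). The coefficient of $\sigma^2$ has norm at most $\Lambda^{C\sqrt\Lambda}$. Since $\dim E_\nu\le\Lambda^C$, we obtain, in operator norm and uniformly in $X$ and $\nu$,

$$\Pi VGV\Pi=\sigma^4\zeta_\nu+\sigma^5X_\nu+o(\sigma^5).\tag{13}$$

**Step 3 (the remainder).** Let $P$ be the spectral projection of $H$ inside the circle $|z-\nu|=1/2$. The unperturbed resolvent has norm at most $2$ on this circle, so $\|P-\Pi\|\le C\|V\|_\infty$. Set $U_\nu=P\Pi(\Pi P\Pi)^{-1/2}$ on $E_\nu$. Expanding the resolvent and using $\Pi V\Pi=0$ gives

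$$\Pi(H-\nu)P\Pi=\frac1{2\pi i}\oint(z-\nu)\Pi(z-H)^{-1}\Pi\,dz=-\Pi VGV\Pi+O(\|V\|_\infty^3).$$

The factors $(\Pi P\Pi)^{-1/2}$ change this by $O(\|V\|_\infty^3)$. Since $\|V\|_\infty^3=o(\sigma^5)$, equation (13) proves (11).

For $\|u\|_2=1$, we have $\|U_\nu u-u\|_2\le\sigma^2\Lambda^C$. Also $\|H^kU_\nu u\|_2\le(\Lambda+1)^k$, so elliptic regularity bounds the Sobolev norm of order $2k$ of $U_\nu u-u$ by $C_k\Lambda^k$. Interpolation and Sobolev embedding give (10). The same interpolation turns continuity in $L^2$ into continuity in $C^k$. ∎

Let $M$ be the number of components of $\mathcal J$, and write $r_d(\nu)=\dim E_\nu$. We use the following classical facts about sums of squares (see Grosswald, 1985):

- $\sum_{\nu\le x}r_2(\nu)=\pi x+O(\sqrt x)$, and $r_2(\nu)=O(\nu^{1/10})$;
- only $o(x)$ integers $\nu\le x$ have $r_2(\nu)>0$;
- $r_3(\nu)\to\infty$ along $\nu\equiv1\pmod4$.

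**Lemma 8 (Usable Eigenspaces).** *For $\rho_0$ as in Theorem 1, there are a set $\mathcal G$ of positive integers and integers $1\le R_\nu\le r_d(\nu)-M+1$, $\nu\in\mathcal G$, such that:*

1. *for $\nu\in\mathcal G$, the map $\mathcal J:E_\nu\to\mathbb R^M$ has a right inverse of norm at most $C\nu^C$;*
2. *$R_\nu\le C\nu^{1/10}$ and $\sum_{\nu\le x}R_\nu\sim\rho_0x$;*
3. *$\sum_{\nu\in I}R_\nu\le C(|I|+\sqrt x)$ for every interval $I\subset[0,x]$, $x\ge1$.*

*Proof.* In the Fourier basis, $\mathcal J$ has the Gaussian-integer entries $(ik)^\alpha$. If it has full row rank, then some maximal minor has modulus at least one, and Cramer's rule gives Part 1.

Failure of full rank gives a nonzero polynomial $P$ of degree at most $m$, affine in the last variable, that vanishes at all lattice points of the sphere $|k|^2=\nu$. Such a polynomial cannot vanish on the whole sphere.

Let $d=2$, so that $M=2m+1$. On the circle, $P$ is a nonzero trigonometric polynomial of degree at most $m$ and has at most $2m$ zeros. We may thus take

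$$\mathcal G=\{\nu:r_2(\nu)\ge M\},\qquad R_\nu=r_2(\nu)-M+1.$$

Fewer than $M$ dimensions are lost from each nonzero eigenspace. The total loss up to $x$ is $o(x)$, and Parts 2 and 3 follow with $\rho_0=\pi$.

Let $d=3$. Rational rotations are dense in $SO(3)$, by the Cayley transform. Hence there is a finite set $\mathcal O$ of them such that any polynomial of degree at most $m$ in the matrix entries that vanishes on $\mathcal O$ vanishes on $SO(3)$. Let $q$ be a common denominator for $\mathcal O$.

Suppose $\nu=q^2|k'|^2$ with $k'\in\mathbb Z^3\setminus\{0\}$. Then $O\mapsto P(qOk')$ vanishes on $\mathcal O$, so $P$ vanishes on the sphere. Thus $\mathcal J$ has full rank on $E_\nu$. For any fixed integer $R\ge1$, take

$$\mathcal G=\{q^2\nu':\nu'\equiv1\ (\mathrm{mod}\ 4),\ r_3(\nu')\ge R+M\},\qquad R_\nu=R.$$

Since $r_3(q^2\nu')\ge r_3(\nu')$, all the claims hold with $\rho_0=R/(4q^2)$. ∎

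**Proof of Theorem 1.** List the elements of $\mathcal G$, each repeated $R_\nu$ times, as $\mu_1\le\mu_2\le\cdots$. Then $\mu_j\sim j/\rho_0$. Apply Lemma 7 with $\Lambda=\mu_N$.

**Step 1 (target vectors).** For $X\in\mathcal X$, the function $\psi_0=U_01$ is a normalized eigenfunction of $H$, with eigenvalue $e_0=O(\sigma^4)$. By (10), it is close to $1$ in every $C^k$. The vector $y=\mathcal J(x_1\psi_0)$ is therefore bounded and nonzero.

Fix $\nu\in\mathcal G$ with $\nu\le\Lambda$, and put $Y=\mathcal JU_\nu$. By (10) and Lemma 8, $Y$ is onto. Its Moore–Penrose inverse is continuous in $X$ and satisfies $\|Y^\dagger\|\le\Lambda^C$. Put $z_1=Y^\dagger y/\|Y^\dagger y\|$.

On $E_\nu\cap\ker\mathcal J$ we have $\|Y^\dagger Yu\|\le\sigma\Lambda^C\|u\|$. The projection $I-Y^\dagger Y$ onto $\ker Y$ is therefore injective there. Project $R_\nu-1$ fixed independent vectors of this space and apply Gram–Schmidt. This gives orthonormal vectors $z_2,\dots,z_{R_\nu}\in\ker Y$, continuous in $X$ and orthogonal to $z_1$.

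Choose a fixed orthogonal matrix $O$ whose first column has all entries $R_\nu^{-1/2}$. The vectors $u_{\nu,i}=\sum_lO_{il}z_l$ are orthonormal and satisfy

$$\mathcal JU_\nu u_{\nu,i}=y/L_\nu,\qquad L_\nu=\sqrt{R_\nu}\,\|Y^\dagger y\|\le\Lambda^C.\tag{14}$$

**Step 2 (fixed point).** Define

$$\mathcal T_\nu(X)=\sum_{i=1}^{R_\nu}\frac i{R_\nu}\,u_{\nu,i}\otimes u_{\nu,i}$$

for $\nu\in\mathcal G$, and $\mathcal T_\nu=0$ otherwise. The continuous map $X\mapsto(\mathcal T_\nu(X)-\mathcal E_\nu(X))_\nu$ sends $\mathcal X$ into itself. By Brouwer's theorem, it has a fixed point. At that point, (11) shows that $U_\nu u_{\nu,i}$ is an exact eigenfunction of $H$, with eigenvalue $\nu-\sigma^4\zeta_\nu-\sigma^5i/R_\nu$.

**Step 3 (the diffusion).** Set $p_\infty=\psi_0^2$. Then

$$\Delta f+\nabla\log p_\infty\cdot\nabla f=-\psi_0^{-1}(H-e_0)(\psi_0f).$$

So $\phi_{\nu,i}=L_\nu U_\nu u_{\nu,i}/\psi_0$ satisfies the eigenvalue equation with

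$$\lambda_{\nu,i}=\nu-e_0-\sigma^4\zeta_\nu-\sigma^5i/R_\nu.$$

Order these by $\nu$ and keep the first $N$. Part 1 follows from (10) and (14). By Leibniz's rule, $\mathcal Jf=0$ implies $\mathcal J(fh)=0$ for smooth $h$. Dividing by $\psi_0$ in (14) therefore gives Part 2.

**Step 4 (separation).** We have $\lambda_j=\mu_j+o(1)$ uniformly, so (5) holds. We split the sum in (6) into three parts and use Lemma 8.

- Eigenvalues with the same $\nu$ are at least $\sigma^5/R_\nu$ apart. They contribute $O(\Lambda^{1/10+2/3})$.
- Other eigenvalues within distance $\sqrt\Lambda$ are at least $1/2$ away. They contribute $O(\sqrt\Lambda\log\Lambda)$.
- For dyadic $\ell\ge\sqrt\Lambda$, there are $O(\ell)$ eigenvalues at distance between $\ell$ and $2\ell$. Summing over $\ell\le\eta N/\rho_0$ gives $O(\eta N\log(1/\eta))$.

Since $\Lambda\asymp N$, condition (6) follows. ∎

## Appendix D. Forecast Error in $W_2$

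**Proposition 1 (Upper Bound).** *Let $0<g<\gamma(t)$, and let $\delta$ be sufficiently small. For $\theta,\theta'\in\Theta$ and $w_s=p_s-p'_s$,*

$$W_2^2(p_t,p'_t)\le C\Big(\int_\delta^T\|w_s\|_{-1}^2\,ds\Big)^g.\tag{15}$$

*If also $g<(2\beta+2)/(2\beta+d)$, then*

$$W_2(p_t,p'_t)\le C\,\mathcal D(w)^g.\tag{16}$$

*Proof.* **Case $d\le2$.** Choose $g<g'<\gamma(t)$. Take $\rho=\pi/\kappa$ if $d=2$, and take $\rho>0$ small if $d=1$. For small $\delta$, we then have $g'<\Gamma_\rho(T-\delta,t-\delta)$.

Test against the eigenfunctions of the second model, setting $f_j(s)=\int w_s\varphi'_j$ for $j\ge1$. By (4), the exponents of $f_j$ are the eigenvalues of the first model and the single number $\lambda'_j$. By Cauchy–Schwarz and Bessel's inequality, the absolute values of its coefficients have sum at most $C$.

If $\rho_a<\rho$, add the exponents $i/(\rho-\rho_a)$, $i\ge1$, with zero coefficients. By Lemma 1, the resulting counting function is $\rho x+o(x)$, uniformly in $j,\theta,\theta'$. Lemma 3(b) gives

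$$|f_j(t)|\le C\varepsilon_j^{g'},\qquad\varepsilon_j=\|f_j\|_{L^2(\delta,T)}.$$

Let $\varepsilon^2$ be the integral in (15). Lemma 1 gives $\sum_j\varepsilon_j^2/\lambda'_j\le C\varepsilon^2$, so we may assume $\varepsilon>0$. Also $\sum_jf_j(t)^2\le C$. Splitting at $\lambda'_j=\varepsilon^{-2}$ and applying Hölder's inequality, we get

$$\sum_{j\ge1}\frac{f_j(t)^2}{\lambda'_j}\le C\varepsilon^{2g'}\Big(\sum_{0<\lambda'_j\le\varepsilon^{-2}}\frac1{\lambda'_j}\Big)^{1-g'}+C\varepsilon^2\le C\varepsilon^{2g}.$$

Here the inner sum is $O(\log(2+1/\varepsilon))$, because $d\le2$. Lemma 1 and (2) give (15). Since $\|\cdot\|_{-1}\le\|\cdot\|_{-d/2}$, inequality (16) follows.

**Case $d\ge3$.** Here $t<\infty$. Testing against unit vectors extends Lemma 3(a) to functions with values in a Hilbert space:

$$\|F(t)\|\le C\Big(\sup_{\operatorname{Re}z>0}\|F(z)\|\Big)^{1-g}\|F\|_{L^2(\delta,T)}^g.$$

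Taking $F=w$ with the norm $\|\cdot\|_{-1}$ gives (15).

Next take $F$ to be the projection of $w$ onto the frequencies $2^j\le|\xi|<2^{j+1}$, with the $L^2$ norm. Its supremum is at most $C2^{-j\beta}$, and its norm on the window is at most $C2^{jd/2}\mathcal D(w)$. Therefore

$$\|w_t\|_{-1}\le C\,\mathcal D(w)^g\sum_{j\ge0}2^{-j\{1+\beta-g(\beta+d/2)\}}.$$

The series converges when $g<(2\beta+2)/(2\beta+d)$, which proves (16). ∎

**Proposition 2 (Two Nearly Indistinguishable Diffusions).** *Let $d\ge2$ and $\gamma(t)<g<1$. For all small $\varepsilon$, there are smooth models $\theta,\theta'\in\Theta$ with the same initial law and the same Koopman eigenvalues, such that*

$$\sup_{0\le s\le T}\|p_s-p'_s\|_\infty\le C\varepsilon,\qquad W_2(p_t,p'_t)\ge\varepsilon^g.$$

*Proof.* For $d>3$, append independent stationary Brownian coordinates to a three-dimensional example. Projection does not increase $W_2$, so we may assume $d\in\{2,3\}$.

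Choose $g'\in(\gamma(t),g)$, and then $m$, so that

$$g'+(2d+\beta+5)/m<g.\tag{17}$$

Choose $\kappa'\in(\kappa,B)$ and $\rho_0$ from Theorem 1 with $\Gamma_{\rho_0/\kappa'}(T,t)<g'$. For $d=2$ this holds when $\kappa'$ is close to $\kappa$. For $d=3$ it holds when $\rho_0$ is large.

**Step 1 (the first model).** Apply Lemma 4, with exponent $g'$, to the array $(\kappa'\lambda_j)$ from Theorem 1. Let $f=c_0+\sum_{j=1}^Nc_je^{-\kappa'\lambda_js}$ be the resulting sum. Take $a=\kappa'I$, take $p_\infty$ from Theorem 1, and put

$$q_s=1+\sum_{j=1}^Nc_je^{-\kappa'\lambda_js}\phi_j,\qquad p_s=p_\infty q_s.$$

Each $\phi_j$ has mean zero under $p_\infty$. Moreover, $\sup_s\|q_s-1\|_{C^k}\le\varepsilon^\eta N^{C_k}\to0$ for every $k$. Thus the $p_s$ are the marginals of a model $\theta\in\Theta$. By alignment,

$$\mathcal J(q_s-q_0)=(f(s)-f(0))\,\mathcal Jx_1.\tag{18}$$

**Step 2 (freezing on a ball).** Write the evolution equation as

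$$\partial_d^2q=(\kappa')^{-1}\partial_sq-\sum_{l<d}\partial_l^2q-\nabla\log p_\infty\cdot\nabla q.$$

Let $|\alpha|\le m$. By induction on $\alpha_d$, the derivative $\partial^\alpha\partial_sq_s(0)$ is a linear combination, with bounded coefficients, of the components of $\mathcal J\partial_s^lq_s$ for $1\le l\le m+1$. By (18) and Lemma 4, these components are $O(\varepsilon)$ for $s\le T$.

Integrating in time gives $\partial^\alpha(q_s-q_0)(0)=O(\varepsilon)$. Set $r=\varepsilon^{1/m}$ and $h_s=p_s/p_0-1=(q_s-q_0)/q_0$. Taylor's theorem yields

$$|h_s(x)|\le C\varepsilon\qquad(|x|\le r,\ 0\le s\le T).\tag{19}$$

At the forecast time, (18) and $q_0(0)=1$ give

$$h_t(0)=0,\qquad\nabla h_t(0)=(f(t)-f(0))e_1,\qquad|f(t)-f(0)|\ge\tfrac12\varepsilon^{g'}.\tag{20}$$

**Step 3 (the second model).** Fix a smooth function $\chi$, supported in the open unit ball and equal to $(x_1^2+x_2^2)/2$ near the origin. Let $\Phi$ be the time-one flow of the vector field

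$$p_0^{-1}\,(e_2\partial_1-e_1\partial_2)\big[r^{\beta+3}\chi(x/r)\big].$$

This flow preserves $p_0\,dx$ and is the identity outside the ball of radius $r$. In the coordinate $x/r$, the field is $O(r^{\beta+1})$ in every $C^k$. Consequently,

$$\|\Phi^{\pm1}-\mathrm{Id}\|_{C^k}\le C_kr^{\beta+2-k}.\tag{21}$$

Also $\Phi(0)=0$, and $D\Phi(0)$ rotates the $(x_1,x_2)$-plane by the angle $r^{\beta+1}/p_0(0)$.

Let $\theta'$ describe the image of the first diffusion under $\Phi$. This image is reversible, with the same eigenvalues and the same initial law. Its diffusivity and marginals are

$$a'=\kappa'(D\Phi\,D\Phi^\top)\circ\Phi^{-1},\qquad p'_s=p_0\,(1+h_s\circ\Phi^{-1}),\quad0\le s\le\infty.$$

By (21), $a'\to\kappa'I$ and $p'_\infty\to1$ in $C^\beta$. Hence $\theta'\in\Theta$ for small $\varepsilon$. The difference

$$w_s=p'_s-p_s=p_0\,(h_s\circ\Phi^{-1}-h_s)$$

vanishes outside the ball of radius $r$. By (19), it is $O(\varepsilon)$ for $s\le T$.

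**Step 4 (separation at time $t$).** Equations (20) and (21) give

$$|\nabla w_t(0)|\ge cr^{\beta+1}\varepsilon^{g'},\qquad\|w_t\|_{C^{m+2}}\le Cr^{-m-2}.$$

Choose a smooth function $\vartheta$, supported in the unit ball, with $\int\vartheta P=P(0)$ for all polynomials $P$ of degree at most $m$. Put $\vartheta_r(x)=r^{-2d}\vartheta(x/r^2)$. Taylor's theorem gives

$$\Big|\int\vartheta_r\nabla w_t-\nabla w_t(0)\Big|\le Cr^{2(m+1)}r^{-m-2}=C\varepsilon.$$

On the other hand, integration by parts gives

$$\Big|\int\vartheta_r\nabla w_t\Big|=\Big|\int w_t\nabla\vartheta_r\Big|\le Cr^{-2d-4}W_2(p_t,p'_t).$$

By (17), $\varepsilon=o(r^{\beta+1}\varepsilon^{g'})$. Therefore

$$W_2(p_t,p'_t)\ge cr^{2d+\beta+5}\varepsilon^{g'}\ge\varepsilon^g$$

for small $\varepsilon$. ∎

**Proof of Theorem 2.** If $\gamma(t)>0$, the upper bound follows from (15) and (2). If $\gamma(t)=0$, it holds because the torus is bounded.

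For $d\ge2$, the lower bound follows from Proposition 2 and (2), on letting $g\downarrow\gamma(t)$. For $d=1$, use the stationary models with densities $1$ and $1+\varepsilon\cos x$. Their distance is of order $\varepsilon$ at every time. ∎

**Proof of Theorem 3.** For $0<g<\gamma_*(t)$, the definition of $\widehat\theta$ gives

$$\mathcal D(p^{\widehat\theta}-p)\le2\mathcal D(\widetilde p-p)+1/n.$$

By (16), Jensen's inequality and Lemma 5, the risk is at most $n^{-g+o(1)}$. Applying this with a slightly larger exponent gives $O(n^{-g})$. If $\gamma_*(t)=0$, the upper bound is trivial.

For the first lower bound, take the pairs used for Theorem 2 with $\varepsilon=cn^{-1/2}$. Their densities are bounded below. Whatever the observation times in $[0,T]$, the Kullback–Leibler divergence between the two laws of the data is therefore at most $Cn\varepsilon^2\le1$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives

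$$\mathcal R_n(t)\ge n^{-\gamma(t)-o(1)}.$$

The second lower bound is the standard one for a fixed density (Niles-Weed and Berthet, 2022). Take a nonzero $\chi\in C_c^\infty((0,2\pi)^d)$ with mean zero, and let $l=\lceil n^{1/(2\beta+d)}\rceil$. For signs $\omega_i=\pm1$, consider the stationary models with $a=\kappa I$ and densities

$$p^\omega(x)=1+cl^{-\beta}\sum_{i\in\{0,\dots,l-1\}^d}\omega_i\chi(lx-2\pi i).$$

They belong to $\Theta$ for small $c$. Changing one sign gives a divergence of at most $Cc^2nl^{-2\beta-d}\le1$. Testing against the uniformly Lipschitz function $l^{-1}\sum_i(\omega_i-\omega'_i)\chi(lx-2\pi i)$ shows that

$$W_2(p^\omega,p^{\omega'})\ge c'l^{-\beta-1-d}\,\#\{i:\omega_i\ne\omega'_i\}.$$

Assouad's lemma and Jensen's inequality give $\mathcal R_n(t)\ge c''n^{-(2\beta+2)/(2\beta+d)}$. The two lower bounds together complete the proof. ∎
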